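# Learning to Stabilize below the Noise Floor: Optimal Exponents and the Threshold $|\lambda_1||\lambda_{k+1}|=1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown linear time-invariant (LTI) system has $n$ states, a fixed number of unstable modes and inputs, and noise of constant size in each coordinate. We ask how large the input and the unstable part of the state must become while a learner stabilizes it on one trajectory. The algorithm of Zhang, Nakahira and Qu lets both reach at least the noise floor $\sqrt n$. We determine the optimal power of $n$. Let $\lambda$ be the growth rate of the unstable modes, $\rho$ the decay rate of the stable modes, and $r=\log\lambda/\log(1/\rho)$. If the noise covariance is constant in time, the optimal exponent is $\max\{1/4,\ r/(2+2r)\}$. If it may vary, and two unstable modes and two inputs are allowed, the exponent is $\min\{(1+r)/4,\ 1/2\}$. Both formulas change regime at $\lambda\rho=1$, the boundary of the eigenvalue condition assumed in that work. The lower bounds hold for all adaptive randomized learners, and one deterministic algorithm attains both.

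## 1 Introduction

A learner that stabilizes an unknown system without resets must collect its data while the state grows. In the worst case the state becomes exponentially large in the dimension $n$ [CH21]. Hu, Wierman and Qu [HWQ22] avoided this for noiseless systems with few unstable eigenvalues, by learning only the unstable subspace. Zhang, Nakahira and Qu [ZNQ24] extended the approach to noisy systems. For $k$ unstable eigenvalues and $m$ inputs, they bound the state by
$$\exp\big(O(k\log k+\log(n-k)+m-\log\mathrm{gap})\big),$$
provided that $|\lambda_1||\lambda_{k+1}|<1$. Here $\lambda_1$ and $\lambda_{k+1}$ are the dominant unstable and stable eigenvalues, and gap measures the separation of the unstable eigenvalues.

With the other parameters fixed, this bound is an unspecified power of $n$. Noise of unit variance in each coordinate already gives the state a norm of order $\sqrt n$, which we call the *noise floor*. It is spread over many stable modes, and a controller that knows the model needs only inputs of constant size. The algorithm of [ZNQ24] waits until the unstable modes dominate the state, and then applies inputs proportional to its norm. A few modes and actuators must therefore carry signals of order at least $\sqrt n$. *How much of this amplitude is necessary?*

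Below the noise floor, the learner must work with inner products between observed states. The stable modes contribute an unknown amount, possibly of order $n$, to these inner products. Waiting reduces the uncertainty, but it also lets the unstable modes grow.

**Contribution.** We solve this tradeoff. Let $\lambda>1$ and $\rho<1$ bound the growth and decay rates, and put $r=\log\lambda/\log(1/\rho)$. The optimal exponent of $n$ in the amplitude is as follows.

| Noise covariance | $\lambda\rho<1$ | $\lambda\rho\ge1$ |
|---|---|---|
| constant in time | $1/4$ | $r/(2+2r)$ |
| time-varying, with $k,m\ge2$ | $(1+r)/4$ | $1/2$ |

The noise in [ZNQ24] is not required to be identically distributed. For time-varying noise, their eigenvalue condition is exactly the condition under which a system can be stabilized polynomially below its noise floor. For constant covariance this is always possible, and the same condition decides whether the stable modes affect the exponent. Our algorithm needs no eigenvalue gap, no noise density and no estimate of the unstable subspace.

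**Related Work.**

*Learning the unstable subspace.* The closest works are [HWQ22, ZNQ24]. Later papers treat partial observation [ZNQ25] and policy gradients [TYA25]. In [ZNQ25], the eigenvalue condition is attributed to a small-gain limitation of controllers that leave the stable part unmodeled. Our thresholds are information-theoretic and apply to every controller.

*Lower bounds for learning to control.* Known obstructions include many unstable modes [CH21, RAH26], poor controllability [TZMMP22] and slow actuation [PD26]. Our hard systems have one or two unstable modes, each directly actuated. The dimension-free regret bounds of [PSAB21] depend on the trace of the noise covariance, which is of order $n$ here.

*High-dimensional testing.* The value $n^{1/4}$ is the classical detection radius for a Gaussian mean [IS03], and cross inner products are a standard test statistic [CQ10]. Our contribution is the dependence on the unknown stable dynamics.

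*Borrowed techniques.* We use the geometrically increasing pulses of [CH21] and an approximate form of the Bézout identity from coprime factorization [V85]. Hiding coordinates by a random rotation is standard in matrix–vector lower bounds [BN23, DEM26]. Lemma E.3 is an inequality of Remez type [E92].

## 2 Problem Formulation

**Notations.** The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $e_i$ is a coordinate vector. We fix integers $k,m\ge1$ and reals $0<\rho<1<\lambda$ and $\kappa\ge2$. Positive constants $c,C$ depend only on these five parameters and may change from line to line. Asymptotic notation refers to $n\to\infty$.

The system is
$$x_{t+1}=Ax_t+Bu_t+\eta_t,\qquad x_0=0,$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. A learner knows $n$ and the five parameters. It chooses $u_t$ as a measurable function of $x_0,\dots,x_t$ and a private random seed.

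Let $E_{\rm u}$ and $E_{\rm s}$ be the spectral subspaces of $A$ for the eigenvalues of modulus at least one and less than one. Their spectral projectors are $\Pi_{\rm u}$ and $\Pi_{\rm s}$.

**Definition 2.1 (Amplitude exponent).** A number $\gamma$ is *achievable* for a class of systems if there are learners, one for each $n$, such that
$$\max_{t\le n}\big(\|u_t\|+\|\Pi_{\rm u}x_t\|\big)\le n^\gamma$$
with probability $1-o(1)$, uniformly over the class. The *amplitude exponent* is the infimum of the achievable numbers.

The choice of horizon is immaterial. Our upper bound covers all times, and our lower bounds concern the first $O(\log n)$ steps. Throughout,
$$r=\frac{\log\lambda}{\log(1/\rho)},\qquad \alpha=\max\Big\{\frac14,\frac{r}{2+2r}\Big\},\qquad \beta=\min\Big\{\frac{1+r}{4},\frac12\Big\}.$$

## 3 Preliminaries

### 3.1 Decomposition of the State

Write $x_t=z_t+\xi_t$, where $z_0=\xi_0=0$ and
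$$z_{t+1}=Az_t+\Pi_{\rm s}\eta_t,\qquad \xi_{t+1}=A\xi_t+Bu_t+w_t,\qquad w_t=\Pi_{\rm u}\eta_t. \tag{1}$$
The *background* $z_t$ does not depend on the inputs. The *signal* $\xi_t$ contains the unstable component and the entire effect of the inputs. Set
$$\mu_t=\max_{s\le t}\|\xi_s\|+\max_{s<t}\|u_s\|.$$

The following heuristic explains the exponents. For $s\le t$, the inner product $\langle x_s,x_t\rangle$ is about $\langle\xi_s,\xi_t\rangle+\mathbb E\langle z_s,z_t\rangle$, with a fluctuation of order $\sqrt n$.

For constant covariance, the expectation is a function of $t-s$, which can be subtracted, plus a transient of order $n\rho^{s+t}$. The unstable mode has size $\lambda^t$. It becomes visible when $\lambda^{2t}\approx\sqrt n+n\rho^{2t}$, which gives $\alpha$.

For time-varying covariance, an unknown term of order $n\rho^h$ remains at lag $h$. A signal of present size $b$ had size $b\lambda^{-h}$ at that lag. It is visible when $b^2\approx\min_h\lambda^h(\sqrt n+n\rho^h)$, which gives $\beta$.

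### 3.2 Filters

Sequences vanish at negative times, and $q$ denotes the delay $(qv)_t=v_{t-1}$. For a formal matrix series $F=\sum_jF_jq^j$, write $F_{\le N}$ for its truncation at degree $N$, and put $\|F\|_1=\sum_j\|F_j\|$. The input-to-state series is $H=\sum_{j\ge1}A^{j-1}Bq^j$.

For an integer $J$, let $\mathcal C$ be the $n\times mJ$ matrix with columns $A^jBe_i$, where $1\le i\le m$ and $0\le j<J$. Put $P=\mathcal C^\top H$.

Given $N\ge k$ and $\Lambda\ge1$, call $(M,X,Y)$ *admissible* if:

- $M$ and $X$ are $m\times m$ matrix polynomials with constant term $I$, of degrees at most $k$ and $N$;
- $Y$ is an $m\times mJ$ matrix;
- $\|M\|_1,\|X\|_1,\|Y\|\le\Lambda$.

The *defect* of such a triple is
$$\Phi(P;M,X,Y)=\|(PM)_{N+1}\|+\|XM+Y(PM)_{\le N}-I\|_1.$$
It involves only the coefficients $P_1,\dots,P_{N+1}$ of $P$.

## 4 Main Results

### 4.1 Algorithm

The algorithm uses two waiting times $T_0,d$ and a pulse scale $a$.

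| Case | $T_0$ | $d$ | $a$ |
|---|---|---|---|
| constant covariance | $\lceil\alpha\log n/\log\lambda\rceil$ | $0$ | $\lambda^{T_0}$ |
| time-varying, $r<1$ | $0$ | $\lceil\log n/(2\log(1/\rho))\rceil$ | $n^{(1-r)/4}$ |
| time-varying, $r\ge1$ | $0$ | $0$ | $\sqrt n$ |

Put $b=a\lambda^d$. Let $\gamma=\alpha$ in the first row and $\gamma=\beta$ in the others. Using $\lambda=\rho^{-r}$ and $1-2\alpha/r\le2\alpha$, one checks in every row that
$$a\ge\lambda^{T_0},\qquad ab\ge\max\{\sqrt n,\ n\rho^{2T_0+d}\},\qquad b\le\lambda n^\gamma. \tag{2}$$

The constants $J,\Lambda,N$ and $R\ge2$ are chosen in the proof, in this order, and depend only on the five parameters. For a failure probability $\theta\in(0,1/2)$, set
$$\ell_t=\log\frac{t+n+1}{\theta},\qquad a_i=a\ell_0R^i,\qquad b_i=b\ell_0R^{m+i}\quad(0\le i\le m),$$
$$T_1=T_0+mJ,\qquad T_2=T_1+d,\qquad T_3=T_2+m(N+1).$$

**Algorithm 1.** Before time $T_3$, the input is zero except for the pulses below.

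**Stage 1: Build a sensor.** For $i=1,\dots,m$, apply $a_ie_i$ at time $T_0+(i-1)J$. For $t\ge T_2$, define $o_t\in\mathbb R^{mJ}$ by
$$o_t(i,j)=\frac{\langle x_{T_0+h},x_t\rangle-\langle x_{T_0},x_{t-h}\rangle}{a_i},\qquad h=(i-1)J+j+1,\quad 0\le j<J.$$

**Stage 2: Measure the response.** For $i=1,\dots,m$, apply $b_ie_i$ at time $t_i=T_2+(i-1)(N+1)$. Define $\hat P=\sum_{j=1}^{N+1}\hat P_jq^j$ by $\hat P_je_i=o_{t_i+j}/b_i$.

**Stage 3: Design a controller.** Choose an admissible triple minimizing $\Phi(\hat P;M,X,Y)$.

**Stage 4: Close the loop.** For $t\ge T_3$, apply $u_t=-\sum_{j=1}^NX_ju_{t-j}-Yo_t$.

Stage 3 is a minimization over a compact set whose dimension does not depend on $n$. Each control step takes $O(n)$ operations.

### 4.2 Stability Guarantee

**Assumption 1 (System).** We have $\dim E_{\rm u}\le k$, $\|B\|\le\kappa$, and
$$\|A^t\Pi_{\rm u}\|\le\kappa\lambda^t,\qquad\|A^t\Pi_{\rm s}\|\le\kappa\rho^t\qquad(t\ge0).$$
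Every $v\in E_{\rm u}$ equals $\sum_{j<k}A^j\Pi_{\rm u}Bc_j$ for some vectors $c_j$ with $\sum_j\|c_j\|^2\le\kappa^2\|v\|^2$.

**Assumption 2 (Noise).** We have $\eta_t=D_tg_t$, where the $D_t$ are unknown deterministic matrices with $\|D_t\|\le\kappa$. The coordinates $g$ of all the $g_t$ are independent, with mean zero, variance one and $\mathbb Ee^{g^2/\kappa^2}\le2$.

Let $\mathcal S_{\rm var}$ be the class defined by these assumptions. Let $\mathcal S_{\rm const}$ be the subclass in which $D_t$ does not depend on $t$.

**Theorem 4.1.** *Let $\gamma=\alpha$ for $\mathcal S_{\rm const}$ and $\gamma=\beta$ for $\mathcal S_{\rm var}$. For every system in the class, with probability at least $1-\theta$, Algorithm 1 satisfies*
$$\|u_t\|+\|x_t-z_t\|\le Cn^\gamma\log\frac{t+n+1}{\theta}\qquad\text{for all }t\ge0.$$
*On the same event, the controller obtained at time $T_3=O(\log n)$ keeps the state bounded under every bounded continuation of the noise.*

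Since $\Pi_{\rm u}x_t=\Pi_{\rm u}(x_t-z_t)$, the bound also covers the unstable component. If $\gamma<1/2$, it gives $\|x_t\|=\|z_t\|+o(\sqrt n)$ over polynomial horizons. Learning is then invisible at the scale of the noise floor.

### 4.3 Lower Bounds

**Theorem 4.2.** *The following hold for every learner, with $o(1)$ terms that do not depend on the learner.*

*(a) There is a system in $\mathcal S_{\rm const}$, with one unstable mode and noise exactly $\mathcal N(0,I)$, such that*
$$\mathbb P\Big(\max_{t\le C\log n}\|\Pi_{\rm u}x_t\|\ge\frac{n^\alpha}{(\log n)^7}\Big)\ge1-o(1).$$

*(b) Let $k,m\ge2$ and fix $\theta\in(0,1/4)$. There is a system in $\mathcal S_{\rm var}$, with two unstable modes and Gaussian noise whose covariances are all within $o(1)$ of $I$ in spectral norm, such that*
$$\mathbb P\Big(\max_{t\le C\log n}\|\Pi_{\rm u}x_t\|\ge n^{\beta-9\theta/\log\lambda}\Big)\ge\theta-o(1).$$

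*In both systems, the unstable eigenvalues have modulus $\lambda$ and the largest stable modulus is $\rho$.*

Take $\theta=1/n$ in Theorem 4.1 and an arbitrarily small fixed $\theta$ in Theorem 4.2(b). This gives the table in the introduction.

**Corollary 4.3.** *The amplitude exponent of $\mathcal S_{\rm const}$ is $\alpha$. For $k,m\ge2$, the amplitude exponent of $\mathcal S_{\rm var}$ is $\beta$.*

The lower bounds also apply to the actuator alone. If the inputs are limited to a vanishing fraction of the displayed thresholds, the state diverges exponentially with the stated probabilities. The hard systems can moreover be taken controllable, with distinct eigenvalues. Remark E.4 proves both facts.

We have not optimized the logarithms or the dependence of $C$ on $k$ and $m$. Our classes allow complex conjugate eigenvalues, which the strict ordering of moduli in [ZNQ24, Assumption 1] excludes. Both constructions use this freedom. We do not determine the exponents for classes restricted to real spectrum.

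## 5 Proof Outline

**Proof Structure.** Steps 1–3 give Theorem 4.1 and are combined in Appendix C. Steps 4 and 5 give Theorem 4.2. A constant $C_N$ may depend on $N$ as well as the five parameters, but not on $R$.

**Overview of Step 1.** The stored states may consist almost entirely of noise. They nevertheless provide a sensor for $\mathcal C^\top\xi_t$.

**Proposition 5.1.** *With probability at least $1-\theta$, we have $\|w_t\|\le C\ell_t$ for all $t$, and*
$$\mu_{T_3}\le C_Nb_m,\qquad\|\hat P-P_{\le N+1}\|_1\le C_N/R,$$
$$\|o_t-\mathcal C^\top\xi_t\|\le C(\mu_t/R+b\ell_t)\qquad(t\ge T_2). \tag{3}$$

The proof is in Appendix A.

**Overview of Step 2.** This sensor sees every unstable direction, and a triple of small defect exists.

**Proposition 5.2.** *There are $J$ and $\Lambda$, depending only on the five parameters, such that $\|\mathcal C^\top v\|\ge c\|v\|$ on $E_{\rm u}$ and, for every $N\ge k$, some admissible triple has $\Phi(P;M,X,Y)\le C\rho^N$.*

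**Overview of Step 3.** Every triple of small defect stabilizes the full system. Write $|v|_t=\max_{s\le t}\|v_s\|$ for a sequence $v$.

**Proposition 5.3.** *There is $\varepsilon_0>0$, independent of $N$, with the following property. If an admissible triple has $\Phi(P;M,X,Y)+\rho^N\le\varepsilon_0$, then every solution of (1) satisfies*
$$|u|_t+|\xi|_t\le C_N\big(|Xu+Y\mathcal C^\top\xi|_t+|w|_t\big).$$

Propositions 5.2 and 5.3 are proved in Appendix B.

**Overview of Step 4.** For the lower bounds, let $T=\Theta(\log n)$, $p\in\{1,2\}$ and $L=\lfloor n/(4T)\rfloor$. Put $n_0=n-p-1-2TL$, which is at least $n/3$ for large $n$. Consider
$$A^\circ=A_{\rm u}\oplus[\rho]\oplus0_{n_0}\oplus\underbrace{S\oplus\dots\oplus S}_{L\text{ copies}}, \tag{4}$$
where $A_{\rm u}$ is $\lambda$ times a $p\times p$ orthogonal matrix and $S$ is $2T\times2T$.

The first $p$ inputs are added to the first $p$ coordinates, and any other inputs have no effect. The noise is Gaussian and independent across blocks and times. Its covariance is $\Sigma_t$ on each $S$-block and the identity elsewhere.

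Let $Z$ be the $T\times T$ Gram matrix of the stable components at times $1,\dots,T$. It does not depend on the inputs. We randomize the stable blocks so that $Z$ acts as a Gaussian mask.

**Proposition 5.4.** *In each case below, there is a distribution of $(S,(\Sigma_t))$ with $\|S\|\le\rho$ under which $Z$ is within $o(1)$ in total variation of $V+\Omega$. Here $V$ and $\Omega$ are independent symmetric random matrices. The entries $\Omega_{st}$, $s\le t$, are independent centered Gaussians with standard deviations $\sigma_{st}\ge\sqrt{n/3}$. In addition:*

*(a) $\Sigma_t=I$ for all $t$, and $\sigma_{st}\ge cn\rho^{2T}T^{-12}$ for $(s,t)\ne(1,1)$;*

*(b) $\sup_t\|\Sigma_t-I\|\le CT^{-7}$, and $\sigma_{st}\ge cn\rho^{t-s}T^{-12}$ for all $s\le t$.*

The proof is in Appendix D.

**Overview of Step 5.** After a random rotation, the learner effectively observes only the Gram matrix of the states. While the signal stays under the mask, its inputs are nearly independent of the randomness in the unstable block. Such inputs cannot cancel the growth. Appendix E gives the details.

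## A Proof of Proposition 5.1

Let the columns of $Q$ be an orthonormal basis of $E_{\rm u}$.

**Lemma A.1.** *With probability at least $1-\theta$, for all $0\le s\le t$,*
$$\|w_t\|\le C\ell_t,\qquad|\langle z_s,z_t\rangle-\mathbb E\langle z_s,z_t\rangle|\le C\sqrt n\,\ell_t,$$
$$\|Q^\top z_t\|+\sum_{j\ge0}\|(A^j\Pi_{\rm s}B)^\top z_t\|\le C\ell_t.$$

*Proof.* Stack $g_0,\dots,g_{t-1}$ into a vector $g$. For $s\le t$ we have $z_s=L_sg$, where $L_s$ has $n$ rows and $\|L_s\|\le\kappa^2/(1-\rho)$. Thus $L_s^\top L_t$ has spectral norm at most $C$ and Frobenius norm at most $C\sqrt n$. Theorem F.1 then applies to the second quantity.

The first quantity is the norm of a bounded linear image of $g_t$ in a space of dimension at most $k$. It therefore has sub-Gaussian norm at most $C$, and so does $\|Q^\top z_t\|$. Likewise, the $j$-th summand of the third quantity has sub-Gaussian norm at most $C\rho^j$, and these norms are summable.

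For large $C$, each inequality fails with probability at most $e^{-10\ell_t}$. Finally, $\sum_t(t+3)e^{-10\ell_t}\le\theta$. ∎

We work on this event. Since $w_t\in E_{\rm u}$,
$$\xi_t=\Pi_{\rm u}\xi_t+\sum_{j<t}A^j\Pi_{\rm s}Bu_{t-1-j}.$$
Hence, however the inputs depend on the noise,
$$|\langle z_s,\xi_t\rangle|\le C\ell_s\mu_t\qquad\text{for all }s,t. \tag{5}$$

**Size of the signal.** We have $\|A^t\|\le2\kappa\lambda^t$. Also $\ell_t\le C\ell_0$ for $t\le T_2$, and $\ell_t\le C_N\ell_0$ for $t\le T_3$. By (2), $\mu_{T_0}\le C\lambda^{T_0}\ell_0\le Ca_0$. Induction over the $m$ pulses of Stage 1 gives, for $h=(i-1)J+j+1$,
$$\mu_{T_0+h}\le Ca_i,\qquad\|\xi_{T_0+h}-a_iA^jBe_i\|\le Ca_{i-1}. \tag{6}$$
After the wait, $\mu_{T_2}\le C\lambda^da_m=Cb_0$. The same induction in Stage 2 gives, for $1\le j\le N+1$,
$$\mu_{t_i+j}\le C_Nb_i,\qquad\|\xi_{t_i+j}-b_iA^{j-1}Be_i\|\le C_Nb_{i-1}. \tag{7}$$
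In particular, $\mu_{T_3}\le C_Nb_m$.

**The sensor.** Fix $(i,j)$ and $t\ge T_2$. Put $s=T_0+h$, so that $t-s\ge d$. Then
$$\mathbb E\langle z_s,z_t\rangle=\sum_{l=0}^{s-1}\operatorname{tr}\Big[(A^l\Pi_{\rm s}D_{s-1-l})^\top A^{l+t-s}\Pi_{\rm s}D_{s-1-l}\Big].$$
The terms with $l<T_0$ sum to $\mathbb E\langle z_{T_0},z_{t-h}\rangle$. Indeed, either $D_t$ is constant, or $T_0=0$ and both expressions vanish. The remaining terms total at most $Cn\rho^{2T_0+d}$ in absolute value. By (2) and Lemma A.1,
$$|\langle z_s,z_t\rangle-\langle z_{T_0},z_{t-h}\rangle|\le Cab\ell_t.$$

By (5) and (6), the other terms of $a_io_t(i,j)$ satisfy
$$|\langle\xi_s,\xi_t\rangle-a_i\langle A^jBe_i,\xi_t\rangle|\le Ca_{i-1}\mu_t,$$
$$|\langle z_s,\xi_t\rangle|+|\langle z_{T_0},\xi_{t-h}\rangle|+|\langle\xi_{T_0},\xi_{t-h}\rangle|\le Ca_0\mu_t,$$
$$|\langle\xi_s,z_t\rangle|+|\langle\xi_{T_0},z_{t-h}\rangle|\le Ca_i\ell_t.$$
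Dividing by $a_i$, and using $a_i\ge a$ and $b\ge1$, proves (3).

**The response.** By (3) and (7),
$$\|(\hat P_j-P_j)e_i\|\le\frac{C_N(b_{i-1}+b_i/R+b\ell_0)}{b_i}\le\frac{C_N}{R}.$$
Summing over $i$ and $j$ completes the proof. ∎

## B Proofs for Steps 2 and 3

Put $A_{\rm u}=Q^\top AQ$ and $B_{\rm u}=Q^\top\Pi_{\rm u}B$. If $E_{\rm u}=\{0\}$, all terms involving these matrices are absent.

**Lemma B.1.** *There is $K$ with $\|K\|\le C$ and $(A_{\rm u}+B_{\rm u}K)^k=0$. The gain $\tilde K=KQ^\top\Pi_{\rm u}$ satisfies $\|(A+B\tilde K)^t\|\le C\rho^t$.*

*Proof.* In each dimension up to $k$, Assumption 1 confines $(A_{\rm u},B_{\rm u})$ to a fixed compact set of controllable pairs. At any such pair, Heymann's lemma [H68] gives $K_0$ and a vector $v$ such that $(A_{\rm u}+B_{\rm u}K_0,B_{\rm u}v)$ is controllable. The same $K_0,v$ work in a neighborhood. There, Ackermann's formula gives a continuous gain that places all poles at zero. A finite cover yields the uniform bound.

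Since $Q^\top\Pi_{\rm u}(A+B\tilde K)=(A_{\rm u}+B_{\rm u}K)Q^\top\Pi_{\rm u}$, the matrix $(A+B\tilde K)^k$ has range in $E_{\rm s}$. On $E_{\rm s}$, the matrix $A+B\tilde K$ agrees with $A$. ∎

*Proof of Proposition 5.2.* We have $\|A_{\rm u}\|\le C$ and $|\det A_{\rm u}|\ge1$, so $\|A_{\rm u}^{-1}\|\le C$. The eigenvalues of $A_{\rm u}^{-1}$ lie in the closed unit disc. Its Schur form therefore gives $\|A_{\rm u}^{-\tau}\|\le C(1+\tau)^k$.

For a unit vector $v\in E_{\rm u}$, apply Assumption 1 to $QA_{\rm u}^{-\tau}Q^\top v$ and multiply by $A^\tau$. This gives coefficients $c_j$ of norm at most $C(1+\tau)^k$ with
$$\Big\|\sum_{j<k}A^{\tau+j}Bc_j-v\Big\|\le C\rho^\tau(1+\tau)^k.$$
Fix $\tau$ so that the right side is at most $1/2$, and set $J=\tau+k$. Taking the inner product with $v$ shows that $\|\mathcal C^\top v\|\ge c$. Consequently there is $W$ with $W\mathcal C^\top Q=I$ and $\|W\|\le C$.

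Define
$$F=\sum_{j=1}^{k}(A_{\rm u}+B_{\rm u}K)^{j-1}B_{\rm u}q^j,\qquad M=I+KF,$$
$$Y=-KW,\qquad X^\circ=I-Y\mathcal C^\top\Pi_{\rm s}H.$$
Then $(I-qA_{\rm u})F=qB_{\rm u}M$, which means that $\Pi_{\rm u}HM=QF$. Hence $HM=QF+\Pi_{\rm s}HM$, and
$$X^\circ M+YPM=M+Y\mathcal C^\top QF=M-KF=I.$$
The $j$-th coefficients of $X^\circ$ and $PM$ have norm at most $C\rho^j$. So $(M,X^\circ_{\le N},Y)$ is admissible for some $\Lambda$ independent of $N$, and its defect is at most $C\rho^N$. ∎

*Proof of Proposition 5.3.* Put $\Psi=(HM)_{\le N}$ and
$$\Gamma=(HM)_{N+1}=\sum_{j\le k}A^{N-j}BM_j.$$
We have $\|\Pi_{\rm s}\Gamma\|\le C\rho^N$ and $\|\mathcal C^\top\Gamma\|\le\Phi$. Since $\mathcal C^\top$ is bounded, and bounded below on $E_{\rm u}$, it follows that $\|\Gamma\|\le C\varepsilon_0$. Comparing coefficients in $(I-qA)HM=qBM$ gives
$$(I-qA)\Psi=qBM-q^{N+1}\Gamma. \tag{8}$$

Because $M_0=I$, we can define sequences $v$ and $\zeta$ recursively by $\zeta_0=0$ and
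$$Mv=u-\tilde K\zeta,\qquad\zeta_{t+1}=(A+B\tilde K)\zeta_t+w_t+\Gamma v_{t-N}.$$
By (8), $\Psi v+\zeta$ obeys the recursion for $\xi$ and starts at zero. Thus $\xi=\Psi v+\zeta$. Lemma B.1 gives
$$|\zeta|_t\le C(|w|_t+\varepsilon_0|v|_t).$$

Let $\delta=Xu+Y\mathcal C^\top\xi$. Substitution yields
$$\delta=\big(XM+Y(PM)_{\le N}\big)v+(X\tilde K+Y\mathcal C^\top)\zeta.$$
Therefore $|v|_t\le|\delta|_t+C|w|_t+C\varepsilon_0|v|_t$, with $C$ independent of $N$. Choose $\varepsilon_0\le1/(2C)$. Then $|v|_t+|\zeta|_t\le C(|\delta|_t+|w|_t)$. The claim follows from $u=Mv+\tilde K\zeta$, $\xi=\Psi v+\zeta$ and $\|\Psi\|_1\le C_N$. ∎

## C Proof of Theorem 4.1

Work on the event of Proposition 5.1. On admissible triples, $\Phi$ is $C$-Lipschitz in $P_{\le N+1}$ for the norm $\|\cdot\|_1$. By Propositions 5.1 and 5.2, the triple chosen in Stage 3 satisfies
$$\Phi(P;M,X,Y)+\rho^N\le C\rho^N+C_N/R.$$
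Choose $N$, and then $R$, so that the right side is at most $\varepsilon_0$.

Let $\delta=Xu+Y\mathcal C^\top\xi$. For $t<T_3$ we have $\|\delta_t\|\le C_Nb_m$. For $t\ge T_3$, the control law gives $\delta_t=Y(\mathcal C^\top\xi_t-o_t)$. Proposition 5.3 and (3) imply
$$|u|_t+|\xi|_t\le C_N\Big(b_m+b\ell_t+\frac{|u|_t+|\xi|_t}{R}\Big).$$
We also require $R\ge2C_N$, so the last term can be absorbed. Since $b_m=b\ell_0R^{2m}$ and $b\le\lambda n^\gamma$, the stated bound follows.

Now let the noise from time $T_3$ on be any bounded sequence. Then $z_t$ and $w_t$ are bounded. The proof of (3) applies with $b\ell_t$ replaced by a number independent of $t$, because the coefficient of $\mu_t$ uses only noise from before $T_1$. The same absorption bounds $\xi_t$, and hence $x_t$. ∎

## D Proof of Proposition 5.4

Auxiliary letters in Appendices D and E are independent of those in Appendices A–C, and $n$ is large.

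Index $\mathbb R^{2T}$ by $0,\dots,2T-1$. Let $U$ be the shift with $Ue_i=e_{i+1}$ and $Ue_{2T-1}=0$. The expected Gram matrix of one $S$-block is
$$\mathcal K_{st}=\sum_{j=1}^s\operatorname{tr}\big[S^{s-j}\Sigma_{j-1}(S^{t-j})^\top\big],\qquad1\le s\le t\le T. \tag{9}$$
Define a base matrix $S_0$ and weights $\omega_{st}$ as follows.

- In case (a), $S_0=\rho'U$ with $\rho'=\rho/(1+1/T)$. Put $\omega_{11}=0$, and $\omega_{st}=\rho^{2T}$ otherwise.
- In case (b), $S_0=\rho U^\top$ and $\omega_{st}=\rho^{t-s}$.

Let $\mathcal K^0$ be the value of (9) at $S=S_0$ and $\Sigma_t=I$.

**Lemma D.1.** *Let $\Theta$ be symmetric with $|\Theta_{st}|\le\omega_{st}T^{-10}/20$ for $s\le t$. There is $(S,(\Sigma_t))$, continuous in $\Theta$, such that*
$$\mathcal K=\mathcal K^0+\Theta,\qquad\|S\|\le\rho,\qquad\|S-S_0\|+\sup_t\|\Sigma_t-I\|\le CT^{-7}.$$
*In case (a), $\Sigma_t=I$ for all $t$.*

*Proof of case (b).* Take $S=S_0$. For $1\le s\le T$, put $\Sigma_{s-1}=I+E_s$, where
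$$(E_s)_{0h}=(E_s)_{h0}=\rho^{-h}\Theta_{s,s+h}\qquad(0\le h\le T-s)$$
and all other entries vanish. Put $\Sigma_t=I$ for $t\ge T$. Then $\|E_s\|\le T^{-9}$.

Since $Se_0=0$, we have $SE_jS^\top=0$. So only the term $j=s$ of (9) changes, and it changes by $\rho^{t-s}\operatorname{tr}(E_sU^{t-s})=\Theta_{st}$.

*Proof of case (a).* We seek $S=\rho'F$. Put $\psi_{ij}(F)=\operatorname{tr}[F^i(F^j)^\top]$ for $0\le i,j<T$. Let $\mathcal D$ be the space of symmetric arrays $(\delta_{ij})_{0\le i,j<T}$ with $\delta_{00}=0$, under the maximum norm $|\cdot|$. By (9), it suffices to solve $\psi(F)-\psi(U)=\delta^*$, where
$$\delta^*_{ij}=(\rho')^{-i-j}(\Theta_{i+1,j+1}-\Theta_{ij})$$
and entries of $\Theta$ with a zero index are zero. We have $\delta^*\in\mathcal D$. Also $|\delta^*|\le T^{-10}$, because $(\rho')^{2T}\ge e^{-2}\rho^{2T}$.

Each $\psi_{ij}$ is the trace of a product of at most $2T$ matrices of size $2T$. So its derivative $\psi'$ at $U$ satisfies $|\psi'[E]|\le4T^2\|E\|$. On the ball $\|F-U\|\le1/T$, the second derivative has norm at most $8e^2T^3\le60T^3$.

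We construct a right inverse of $\psi'$. Given $\delta\in\mathcal D$, set
$$E=\sum_{i=1}^{T-1}\frac{\delta_{i0}}{i}\,e_0e_{i-1}^\top.$$
Then $\|E\|\le2|\delta|$ and $\psi'_{i0}[E]=i\operatorname{tr}(U^{i-1}E)=\delta_{i0}$. Hence $\delta'=\delta-\psi'[E]$ vanishes in row and column zero, and $|\delta'|\le9T^2|\delta|$.

Let $\Xi$ be symmetric and supported on the indices $0,\dots,T-2$. The derivative of $F^i$ at $U$ in the direction $\Xi U-U\Xi$ is $\Xi U^i-U^i\Xi$. Therefore
$$\psi'_{ij}[\Xi U-U\Xi]=2\operatorname{tr}\Big[\Xi\big(U^i(U^j)^\top-(U^j)^\top U^i\big)\Big]=-2\sum_{l=1}^{\min(i,j)}\Xi_{i-l,j-l}.$$
For the last equality, note that the commutator sends $e_{j-l}$ to $-e_{i-l}$ for $1\le l\le\min(i,j)$. It annihilates every other basis vector of index at most $T-2$.

Choose $\Xi_{i-1,j-1}=(\delta'_{i-1,j-1}-\delta'_{ij})/2$ for $1\le i,j<T$. The sum then telescopes to $\delta'_{ij}$, and $\|\Xi\|\le9T^3|\delta|$. Thus the linear map $\mathcal R\delta=E+\Xi U-U\Xi$ satisfies
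$$\psi'[\mathcal R\delta]=\delta,\qquad\|\mathcal R\delta\|\le20T^3|\delta|.$$

On the ball $|\delta|\le2T^{-10}$, consider
$$\delta\longmapsto\delta^*-\big(\psi(U+\mathcal R\delta)-\psi(U)-\delta\big).$$
Its Lipschitz constant is at most $60T^3\cdot40T^{-7}\cdot20T^3\le1/2$, and it sends $0$ to $\delta^*$. It is therefore a contraction of the ball, with a fixed point $\delta$ that is continuous in $\delta^*$. The matrix $F=U+\mathcal R\delta$ solves the equation. It satisfies $\|F-U\|\le40T^{-7}\le1/T$, so $\|\rho'F\|\le\rho$. ∎

*Proof of Proposition 5.4.* Let $\Theta'$ be symmetric, with independent entries $\Theta'_{st}\sim\mathcal N(0,\omega_{st}^2T^{-22})$ for $s\le t$. Put $\Theta=\Theta'$ if Lemma D.1 applies to $\Theta'$, and $\Theta=0$ otherwise. Then
$$\mathbb P(\Theta\ne\Theta')\le2T^2e^{-T^2/800}=o(1).$$
Choose $(S,(\Sigma_t))$ by the lemma.

Drive the perturbed blocks and the base blocks with the same standard Gaussian variables. Let $V^0$ be the total Gram matrix of the $L$ base blocks and the scalar block $[\rho]$. It is independent of $\Theta'$. We can write
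$$Z=\mathcal W+V^0+L\Theta+\mathcal E,$$
where $\mathcal E$ is centered given $\Theta$. The matrix $\mathcal W$ comes from the block $0_{n_0}$. It is Wishart with $n_0$ degrees of freedom and is independent of everything else.

The state of one block at time $t$ is the image of its Gaussian variables under
$$[S^{t-1}\Sigma_0^{1/2},\ \dots,\ \Sigma_{t-1}^{1/2},\ 0,\ \dots,\ 0].$$
This matrix has $2T$ rows and norm at most $C$. It differs from its base value by at most $CT^{-7}$, since $\|S^j-S_0^j\|\le j\rho^{j-1}\|S-S_0\|$.

One block therefore contributes to $\mathcal E_{st}$ a centered Gaussian quadratic form, whose matrix has rank at most $4T$ and norm at most $CT^{-7}$. Its variance is at most $CT^{-13}$. The blocks are independent given $\Theta$, so
$$\mathbb E\|\mathcal E\|_F^2\le CT^2LT^{-13}\le CnT^{-12}.$$

We make three changes, each of cost $o(1)$ in total variation.

1. Replace $\mathcal W$ by $n_0I+\sqrt{n_0}\,\mathcal G$, as in Theorem F.2.
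2. Remove $\mathcal E$. Conditionally on everything except $\mathcal G$, this shifts a Gaussian vector. The cost is at most $\mathbb E\|\mathcal E\|_F/\sqrt{n_0}=O(T^{-6})$.
3. Replace $\Theta$ by $\Theta'$.

The result is $V+\Omega$, with $V=V^0+n_0I$ and $\Omega=\sqrt{n_0}\,\mathcal G+L\Theta'$. The bounds on $\sigma_{st}$ follow from $n_0\ge n/3$ and $L\ge n/(8T)$. ∎

## E Proof of Theorem 4.2

Draw the stable blocks as in Proposition 5.4. Rotate the whole system (4), including its input matrix and noise, by an independent Haar orthogonal matrix $O$. Every resulting system lies in the required class. It suffices to prove the probability bounds on average over this random system.

We drop the inactive inputs. The unstable coordinates obey
$$y_{t+1}=A_{\rm u}y_t+u_t+\nu_t,\qquad y_0=0,\qquad\nu_t\sim\mathcal N(0,I_p),$$
and $\|\Pi_{\rm u}x_t\|=|y_t|$. The Gram matrix of $x_1,\dots,x_T$ is
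$$G_{st}=Z_{st}+\langle y_s,y_t\rangle, \tag{10}$$
where $Z$ is independent of $(A_{\rm u},\nu)$. Write $G^{[t]}$ for its leading $t\times t$ block.

**Lemma E.1.** *It suffices to prove the bounds uniformly over learners of the form $u_t=f_t(G^{[t]})$, with $f_t$ deterministic and measurable. In particular, $u_0$ is a constant.*

*Proof.* The unrotated states are almost surely linearly independent, since $n_0\ge T$. Let $q_1^\circ,\dots,q_T^\circ$ be their Gram–Schmidt vectors, and put $q_t=Oq_t^\circ$.

Condition on the learner's seed, the unrotated system and the unrotated noise. Then $q_1,\dots,q_t$ determine the observations and inputs through time $t$, and hence determine $q_{t+1}^\circ$. By induction, given $q_1,\dots,q_t$, the matrix $O$ is uniform subject to $Oq_s^\circ=q_s$ for $s\le t$. Thus $q_{t+1}$ is uniform on the unit sphere orthogonal to $q_1,\dots,q_t$.

The frame $(q_t)$ is therefore independent of everything we conditioned on, and we may add it to the seed. The frame and the Cholesky factor of $G^{[t]}$ determine $x_1,\dots,x_t$. Now condition on the enlarged seed. ∎

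Extend each $f_t$ by zero to symmetric matrices that are not positive definite. The pair $(y,G)$ is a function of $(A_{\rm u},\nu,Z)$. We may therefore replace $Z$ in (10) by $V+\Omega$ at a cost of $o(1)$, uniformly in the learner.

**Lemma E.2.** *Let $\chi$ be independent of $(V,\Omega)$. Suppose $G_{st}=V_{st}+\Omega_{st}+\Delta_{st}$ for $s\le t$, where $\Delta_{st}$ is a function of $(\chi,G^{[t-1]})$. Then*
$$\mathrm{TV}\big((\chi,G),(\chi,V+\Omega)\big)\le\frac12\Big(\sum_{s\le t}\frac{\mathbb E\Delta_{st}^2}{\sigma_{st}^2}\Big)^{1/2}.$$

*Proof.* Given $\chi$, $V$ and $G^{[t-1]}$, the entries $(G_{st})_{s\le t}$ are independent Gaussians under both laws. Their variances agree, and their means differ by $\Delta_{st}$. By the chain rule, the relative entropy of the two laws of $(\chi,V,G)$ is $\sum\mathbb E\Delta_{st}^2/(2\sigma_{st}^2)$. Apply Pinsker's inequality. ∎

We call the law of $(\chi,V+\Omega)$ the *null law*. Under it, the inputs are independent of $\chi$.

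*Proof of Theorem 4.2(a).* Take $p=1$, $A_{\rm u}=\lambda$, $T=\lceil\alpha\log n/\log\lambda\rceil$ and $v=n^\alpha/(\log n)^7$. Use Proposition 5.4(a), and let $\mathcal F$ be the event $\max_{t\le T}|y_t|\le v$.

If $r\le1$, then $\sqrt n=n^{2\alpha}$. If $r>1$, then $n\rho^{2T}\ge\rho^2n^{1-2\alpha/r}=\rho^2n^{2\alpha}$. In both cases,
$$\sigma_{st}\ge cn^{2\alpha}T^{-12}\qquad\text{for }(s,t)\ne(1,1).$$

For the remaining entry, note that $y_1^2=u_0^2+2y_1\nu_0-\nu_0^2$, and absorb the constant $u_0^2$ into $V_{11}$. Put $\bar y_t=y_t\mathbf 1\{|y_t|\le v\}$. Modify the process by using the shifts
$$\Delta_{11}=2\bar y_1\nu_0-\nu_0^2,\qquad\Delta_{st}=\bar y_s\bar y_t\quad\text{otherwise}.$$
The two processes have the same $y_t$ up to and including the first time that $|y_t|>v$. So the event $\mathcal F$ is unchanged.

Since $y_t$ is a function of $\nu$ and $G^{[t-1]}$, Lemma E.2 applies with $\chi=\nu$. Moreover,
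$$\sum_{s\le t}\frac{\mathbb E\Delta_{st}^2}{\sigma_{st}^2}\le C\frac{v^2+1}{n}+C\frac{T^{26}v^4}{n^{4\alpha}}=o(1).$$

Under the null law, conditionally on $G$, the variable
$$y_T=\sum_{s<T}\lambda^{T-1-s}(u_s+\nu_s)$$
is Gaussian with standard deviation at least $\lambda^{T-1}\ge n^\alpha/\lambda$. Hence $\mathbb P(\mathcal F)\le\lambda v/n^\alpha+o(1)=o(1)$. ∎

In part (b), we must also prevent the learner from canceling its own early pulses. We do this by hiding the phase of the unstable eigenvalue.

**Lemma E.3.** *Let $f\ne0$ be a complex polynomial of degree at most $T$, with maximum modulus $\|f\|_\infty$ on the unit circle. For $\varphi$ uniform on $[0,2\pi)$ and $0<\theta<1/4$,*
$$\mathbb P\big(|f(e^{i\varphi})|\ge e^{-8\theta T}\|f\|_\infty\big)\ge\theta.$$

*Proof.* Replace each factor $w-\zeta$ with $|\zeta|<1$ by $1-\bar\zeta w$. This preserves $|f|$ on the circle, so we may assume that $f$ has no zero in the open disc. After a rotation, $|f(1)|=\|f\|_\infty$.

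Put $w_0=1-4\theta$. Every zero $\zeta$ satisfies $\operatorname{Re}\frac1{1-\zeta}\le\frac12$, so
$$\Big|\frac{w_0-\zeta}{1-\zeta}\Big|=\Big|1-\frac{4\theta}{1-\zeta}\Big|\ge1-2\theta\ge e^{-4\theta}.$$
The function $\log(\|f\|_\infty/|f|)$ is nonnegative on the circle. Its Poisson integral at $w_0$ equals $\log|f(1)/f(w_0)|\le4\theta T$. By Markov's inequality, it is at most $8\theta T$ on a set of Poisson measure at least $1/2$. The Poisson kernel at $w_0$ is at most $1/(2\theta)$, so this set has uniform measure at least $\theta$. ∎

*Proof of Theorem 4.2(b).* Take $p=2$ and identify $\mathbb R^2$ with $\mathbb C$. Let $A_{\rm u}$ be multiplication by $\lambda e^{i\varphi}$, with $\varphi$ uniform and independent of everything else. Put $T=\lceil\log n/\log\lambda\rceil$ and $v=n^\beta/(\log n)^7$. Use Proposition 5.4(b).

For every $h\ge0$,
$$\max\{\sqrt n,\ n\rho^h\}\ge n^{2\beta}\lambda^{-h}.$$
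For $r\ge1$, this follows from $\rho\ge1/\lambda$. For $r<1$, the maximum is at least $(\sqrt n)^{1-r}(n\rho^h)^r=n^{(1+r)/2}\lambda^{-h}$. Consequently,
$$\sigma_{st}\ge cn^{2\beta}\lambda^{-(t-s)}T^{-12}. \tag{11}$$

Define the envelope
$$\hat y_t=\sum_{s<t}\lambda^{t-1-s}|u_s+\nu_s|.$$
It satisfies $|y_t|\le\hat y_t$ and $\hat y_{t+1}\ge\lambda\hat y_t$. Let $\tau$ be the first $t\le T$ with $\hat y_t>v$, or $T+1$ if there is none. Modify the process by using the shifts
$$\Delta_{st}=\langle y_s,y_t\rangle\,\mathbf 1\{t<\tau\}.$$
This changes neither $\tau$ nor the values $y_t$ for $t\le\min\{\tau,T\}$.

Each $\Delta_{st}$ is a function of $\chi=(\varphi,\nu)$ and $G^{[t-1]}$, and $|\Delta_{st}|\le v^2\lambda^{-(t-s)}$. By (11),
$$\sum_{s\le t}\frac{\mathbb E\Delta_{st}^2}{\sigma_{st}^2}\le C\frac{T^{26}}{(\log n)^{28}}=o(1).$$
Lemma E.2 lets us pass to the null law.

Under that law, $\varphi$ is independent of $(u,\nu,\tau)$. Since $\hat y_T\ge n|u_0+\nu_0|/\lambda$ and $v\le\sqrt n$, we have $\tau\le T$ with probability $1-o(1)$. On this event, $y_\tau=f(e^{i\varphi})$ for the polynomial
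$$f(w)=\sum_{s<\tau}(\lambda w)^{\tau-1-s}(u_s+\nu_s).$$
The moduli of its at most $T$ coefficients sum to $\hat y_\tau>v$. Thus $\|f\|_\infty\ge v/T$. By Lemma E.3, with probability at least $\theta-o(1)$,
$$|y_\tau|\ge e^{-8\theta T}v/T\ge n^{\beta-9\theta/\log\lambda}$$
for large $n$. ∎

**Remark E.4.** *Bounded actuators.* In both constructions,
$$|y_{t+j}|\ge\lambda^j\Big(|y_t|-\sum_{i\ge0}\lambda^{-i-1}\big(|u_{t+i}|+|\nu_{t+i}|\big)\Big).$$
By Markov's inequality and a union bound, the noise part of the sum is at most $(\log n)^2$ for all $t\le T$, with probability $1-o(1)$. If all inputs are limited to a vanishing fraction of the threshold, crossing the threshold therefore forces exponential divergence.

*Controllable instances.* Fix a learner and its hard system. In case (b) we may assume that $\varphi\notin\{0,\pi\}$. Given the seed, the density of $(x_1,\dots,x_T)$ is a product of nondegenerate Gaussian densities, and is pointwise continuous in $(A,B)$. By Scheffé's lemma, its law is continuous in total variation.

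An arbitrarily small perturbation of the stable block makes its eigenvalues distinct, while keeping its norm and spectral radius equal to $\rho$. An arbitrarily small perturbation of the stable rows of $B$ then makes $(A,B)$ controllable, by the eigenvector test. Neither changes $\Pi_{\rm u}$, so the bounds persist.

## F Additional Mathematical Background

**Theorem F.1 (Hanson–Wright inequality [RV13]).** *Let $g$ have independent centered coordinates with $\mathbb Ee^{g_i^2/\kappa^2}\le2$. There is $c>0$, depending only on $\kappa$, such that for every square matrix $F$ and every $s>0$,*
$$\mathbb P\big(|g^\top Fg-\mathbb Eg^\top Fg|>s\big)\le2\exp\Big(-c\min\Big\{\frac{s^2}{\|F\|_F^2},\frac{s}{\|F\|}\Big\}\Big).$$

**Theorem F.2 (Gaussian approximation of Wishart matrices [BDER16, JL15]).** *Let $\mathcal W$ be the Gram matrix of $T$ independent standard Gaussian vectors in $\mathbb R^{n_0}$. Let $\mathcal G$ be a symmetric $T\times T$ matrix whose entries on and above the diagonal are independent centered Gaussians, with variance $2$ on the diagonal and $1$ above it. If $T^3/n_0\to0$, then*
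$$\mathrm{TV}\big(\mathcal W,\ n_0I+\sqrt{n_0}\,\mathcal G\big)\to0.$$
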